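# Is Structural Bloat Unavoidable on Average?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The learning-theoretic analysis of Genetic Programming (GP) regards structural bloat as unavoidable: when no bounded family of programs reaches the optimal error, accurate programs must grow. That analysis bounds the running time on the worst input. This paper asks what remains of the conclusion when time is averaged over the inputs, as it is during fitness evaluation.

We consider programs with jumps, real constants and unit-cost arithmetic, without exponentials. For uniform inputs in dimension $d\ge2$ and decision boundaries of Hölder smoothness $r$, we determine up to constant factors the trade-off between length, mean time and error. Length and mean time can stay bounded for all such targets if and only if $r>d-1$. At $r=d-1$, the mean time needed for error $\varepsilon$ at fixed length grows like $\sqrt{\log(1/\varepsilon)}$. All convex targets escape bloat in the plane, and some do not in dimension three.

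We then minimize the training error plus $\lambda_s\to0$ times the sum of length and measured mean time, on $s$ examples, with no size limit. This is universally consistent exactly when $\lambda_s\sqrt s\to\infty$, and the threshold for preventing bloat has order $\sqrt{\log s/s}$. Weaker results hold when exponentials are allowed.

## 1. INTRODUCTION

Gelly, Teytaud, Bredeche and Schoenauer [10] separated two kinds of code bloat. Functional bloat is growth that continues although an optimal program is available, and they treat it with a size limit and a parsimony pressure. Structural bloat is growth forced by the target, and their Proposition 4 shows that no accurate method avoids it.

Their families of programs are bounded both in the number of lines and in the number of steps executed on any input. The second bound matters because programs may loop. But the time spent evaluating an individual is a sum over the fitness cases, and a short program that works hard only near the decision boundary may be cheap, even if its running time is unbounded. So one may ask: **for which targets can the error become optimal while the length and the mean running time stay bounded, and can a fitness function find such programs?**

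Section 2 reviews earlier work. Section 3 fixes the setting and describes the answers. Section 4 lists the classical tools, Section 5 gives the statements and proofs, and Section 6 concludes.

## 2. CODE BLOAT AND RUNNING TIME

Three lines of work bear on the question.

- *Time as a measure of bloat.* Evaluation time has been used experimentally in place of size [9, 16]. The guarantees of [10], and the recent bounds for expression trees in [15], use worst-case budgets.
- *Short programs with long constants.* Reading digits from a real parameter is a standard device [3, 19], also used in Lemma 1 of [10]. With it, one network of fixed size, iterated often enough, approximates any continuous function [20]. Recent papers on looped networks study estimation under parameter budgets [18], frontiers between parameters and computation [21], and adaptive depth [22].
- *Bounds that depend on the depth reached.* Splitting the error according to where a computation stops is known for decision trees [17] and early-exit networks [12]. Our Lemma 7 applies this idea to programs.

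Our programs use the multiscale code of Kolmogorov and Tikhomirov [14]. The critical case uses a square-sum estimate of the type proved by Dorronsoro [6] and Jones [13], and a stopped multiscale construction in the spirit of [1, 8]. To our knowledge, the resulting mean-time law and the thresholds for the parsimony pressure are new.

## 3. CONTEXT AND MAIN RESULTS

### 3.1 Programs and their cost

A *program* $P$ on $\mathbb R^d$ is a list of $|P|\ge1$ instructions. Each is an assignment using one of $+,-,\times,/,\exp$, a jump conditioned on a comparison, or an order to output 0 or 1. Operands are input coordinates, variables (initially 0) or real constants. Division by zero returns 0. A program is *arithmetic* if it does not use $\exp$.

A program also carries a timeout, possibly infinite. A run that reaches the timeout or the end of the list outputs 0. We write $P^t$ for $P$ with its timeout lowered to at most $t$.

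Let $T_P(x)$ be the number of instructions executed on $x$. For a distribution of $(X,Y)\in\mathbb R^d\times\{0,1\}$, put
$$L(P)=\Pr(P(X)\ne Y),\qquad T(P)=\mathbb E\,T_P(X),\qquad K(P)=|P|+T(P).$$
An infinite run counts as an error. We call $K$ the *cost*. The Bayes error is $L^*$, and $\hat L,\hat T,\hat K$ are the empirical quantities on $s$ independent examples. A method is *universally consistent* if its error tends to $L^*$ almost surely for every distribution.

### 3.2 Structural vs persistent bloat

A distribution has *structural bloat* if, for all $\ell$ and $t$, the programs with at most $\ell$ lines and worst-case time at most $t$ have errors bounded away from $L^*$.

For the mean-time analogue, define
$$K^*=\lim_{\varepsilon\downarrow0}\ \inf\{K(P):L(P)\le L^*+\varepsilon\},$$
over arithmetic programs unless stated otherwise. No consistent sequence of such programs has a limiting cost below $K^*$. We say that bloat is *persistent* if $K^*=\infty$.

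### 3.3 Overview of results

Consider arithmetic programs, uniform inputs in $[0,1]^d$, and a target bounded by the graph of a function of smoothness $r$. Theorem 5 gives the mean time needed for error $\varepsilon$ with $\ell$ lines, for the hardest such target and $\ell$ above a constant.

| Smoothness | Mean time, up to constants |
|---|---|
| $r>d-1$ | $1$ |
| $r=d-1$ | $1+\sqrt{\log(1/\varepsilon)}/\ell$ |
| $r<d-1$ | $1+\varepsilon^{1-(d-1)/r}/\ell$ |

Theorem 6 concerns individual targets. Structural bloat occurs for every $r$, but persistent bloat occurs exactly for $r\le d-1$. Among convex sets, it first occurs in dimension three.

Theorem 9 concerns the fitness $\hat L+\lambda_s\hat K$ on arithmetic programs, with $\lambda_s\to0$ and arbitrary distributions.

- If $\lambda_s=O(s^{-1/2})$, Universal Consistency fails.
- If $s^{-1/2}\ll\lambda_s\ll\sqrt{\log s/s}$, it holds, but the code can grow polynomially even when one line is optimal.
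- If $\lambda_s\gg\sqrt{\log s/s}$, it holds, and the cost of the selected program, given a timeout of about $1/\lambda_s$, converges to $K^*$.

### 3.4 Discussion

The no-bloat theorem of [10] needs a size limit and an optimal program of bounded worst-case complexity. Theorem 9 needs neither, and it keeps the cost bounded on targets that have structural bloat.

We retain two idealizations from [10]: the fitness is minimized globally, and an operation on real numbers costs one unit. In particular, the precision of the constants is not charged. This strengthens the lower bounds, but the positive results say nothing about the number of bits needed to store a program.

## 4. ELEMENTS OF LEARNING AND APPROXIMATION THEORY

The letters $c,C$ denote positive constants that depend only on $d$ and $r$, unless indicated otherwise. For a family of sets or classifiers, $\Pi(N)$ is the largest number of patterns it induces on $N$ points.

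**Theorem A ([11]; [2], Theorems 8.4 and 8.14 and their proofs):** Let $h(a,x)\in\{0,1\}$, $a\in\mathbb R^m$, be computed by at most $t$ operations and conditional jumps, of which at most $q\le t$ are exponentials. Then the family $\{h(a,\cdot)\}$ satisfies
$$\log\Pi(N)\le C\big(m^2(q+1)t+m\log 2N\big).$$
If $q=0$, then $\log\Pi(N)\le Cm(t+\log2N)$.

**Theorem B (Vapnik and Chervonenkis; see [4], Section 5):** Let $\nu_s$ be the empirical measure of $s$ draws from $\nu$, and let $h=(\log\Pi(2s)+\log(4/\delta))/s$. With probability at least $1-\delta$, every set $G$ of the family satisfies
$$\nu(G)\le\nu_s(G)+2\sqrt{\nu_s(G)h}+4h.$$

**Theorem C (Sobolev and Bramble–Hilbert inequalities; see [5]):** Let $Q\subset\mathbb R^k$ be a cube of side $h$, and let $\|\cdot\|_Q$ be the root mean square on $Q$. For smooth $f$,
$$\sup_Q|f|\le C\big(\|f\|_Q+h^{k+1}\|\nabla^{k+1}f\|_Q\big),\qquad \inf_{\deg p\le k}\sup_Q|f-p|\le Ch^{k+1}\|\nabla^{k+1}f\|_Q.$$

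**Theorem D ([7]):** For $0<\delta\le1$, every nonempty convex subset of $[0,1]^2$ is within Hausdorff distance $\delta$ of a convex polygon with $O(\delta^{-1/2})$ vertices.

## 5. RESULTS

Lemmas 1 and 2 bound from both sides the information that a program can use in a given time. Lemmas 3 and 4 do the same for the information in a boundary. They lead to Theorems 5 and 6. Lemmas 7 and 8 then prepare Theorem 9.

The *record* of $P$ on $x$ up to time $t$ is $(T_P(x),P(x))$ if $T_P(x)\le t$, and the symbol "running" otherwise.

**Lemma 1 (counting):** On $N$ given inputs, programs with at most $\ell$ lines produce at most $e^H$ lists of records up to time $t$, where

- $H=C\ell(t+\log(2N\ell))$ for arithmetic programs;
- $H=C(\ell^2(q+1)t+\ell\log2N)$ for programs executing at most $q$ exponentials in their first $t$ steps. One may always take $q=t$.

**Proof:** Disregarding the values of the constants and the names of the variables, there are at most $\exp(C\ell\log2\ell)$ programs. There are $t+1$ distinguishable timeouts. Fix these choices. The record is determined by the $2t$ bits "$P$ stops on $x$ within $t'$ steps with output $y$", for $t'\le t$ and $y\in\{0,1\}$. Each bit is computed from $(x,t',y)$ and at most $2\ell$ constants in $O(t)$ operations. Apply Theorem A to these $2tN$ inputs. ∎

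**Lemma 2 (tables):** For every $m\ge1$ and every sequence of bits $(z_i)_{i\ge0}$, an arithmetic routine with $O(m)$ lines returns $z_i$, given $i$, in time $O(\log(i+2)+i/m)$. Only $m$ of its constants depend on the sequence.

**Proof:** For $0\le j<m$, store $a_j=\sum_{h\ge0}z_{j+hm}3^{-h-1}$. Write $i=j+hm$ by repeated subtraction. Load $a_j$ through a tree of tests that compares $j$ with $1,2,4,\dots$ and then bisects. This takes $O(m)$ lines and $O(\log(j+2))$ steps. Finally, repeat $h+1$ times: multiply by 3, test whether the result is at least 1, and subtract 1 if it is. The last test gives $z_i$. ∎

Until the end of Theorem 6, let $k=d-1\ge1$ and let $X$ be uniform on $[0,1]^d$. The *target* $S$ is the distribution with $Y=1_S(X)$.

For $r>0$, put $n=\lceil r\rceil-1$. Let $\|g\|_r$ be the maximum of the sup norms of the partial derivatives of order at most $n$, and of the $(r-n)$-Hölder constants of those of order $n$. Define
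$$\mathcal H_r=\{g:[0,1]^k\to[0,1]:\|g\|_r\le1\},\qquad S_g=\{(u,v)\in[0,1]^d:v\le g(u)\}.$$

**Lemma 3 (local approximation):** Let $g\in\mathcal H_r$. For a dyadic cube $Q\subset[0,1]^k$, let $E(Q)$ be the uniform distance on $Q$ from $g$ to the polynomials of degree at most $\lceil r\rceil$. Let $e_j$ be the average of $E(Q)$ over the cubes of side $2^{-j}$. Then $e_j\le C2^{-jr}$. If $r=k$, then also
$$\sum_j(2^{jk}e_j)^2\le C.$$

**Proof:** The first bound is Taylor's formula.

If $r=k$, extend $g$ to a function of norm at most $C$ in the Sobolev space $H^k(\mathbb R^k)$. Write $g=\sum_{i\ge0}f_i$, by restricting its Fourier transform to $|\xi|\le1$ and to the shells $2^{i-1}<|\xi|\le2^i$. The numbers $y_i=2^{ik}\|f_i\|_2$ satisfy
$$\sum_iy_i^2\le C,\qquad \|\nabla^{k+1}f_i\|_2\le C2^iy_i.$$

For $i\le j$, the second inequality of Theorem C and Cauchy–Schwarz give $e_j(f_i)\le C2^{-j(k+1)}2^iy_i$.

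For $i>j$, apply the first inequality on the cubes of side $2^{-i}$. It gives $\sum_Q\sup_Qf_i^2\le C2^{-ik}y_i^2$, where $Q$ ranges over the cubes of side $2^{-j}$. Hence $e_j(f_i)\le C2^{-(i+j)k/2}y_i$, and the series $\sum f_i$ converges uniformly on the unit cube.

By subadditivity, $2^{jk}e_j\le C\sum_i2^{-|i-j|/2}y_i$. Young's convolution inequality finishes the proof. ∎

**Lemma 4 (hard boundaries):** Let $0<\eta\le1/4$, and let $g_0:[0,1]^k\to[1/4,3/4]$ be continuous. There are an integer $b\ge32$ and a number $c_0>0$, depending only on $k,r,\eta$, with the following property.

For $j\ge1$, put $N_j=b^{jk}$, and let $\mathcal G_j$ be a family of classifiers with $\log\Pi(N_j)\le N_j/32$. Let $\beta_j\ge0$ satisfy $\sum\beta_j^2\le1$, with the nonzero terms nonincreasing. Then there is $g$ with $\|g-g_0\|_r\le\eta$ such that, for the target $S_g$,
$$L(f)\ge c_0\beta_jb^{-jr}\qquad\text{for all }j\text{ and all }f\in\mathcal G_j.$$

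**Proof:** Choose $b\ge32$ with $\sum_{i\ge1}b^{-ir}\le2^{-k-5}$. Fix a smooth $\psi$ with compact support in $(0,1)^k$, with $0\le\psi\le1$, equal to 1 on $[1/4,3/4]^k$. Let $\psi_Q$ be its copy rescaled to a cube $Q$. For a small constant $a>0$, put $h_j=a\beta_jb^{-jr}$, and define
$$g_j=g_{j-1}+h_j\sum_{Q\text{ active}}\sigma_Q\psi_Q,\qquad \phi_j=g_j-g_0.$$
Here $Q$ ranges over the grid of side $b^{-j}$, and the signs $\sigma_Q=\pm1$ are chosen below. If $r$ is not an integer, every cube is active. If $r$ is an integer, $Q$ is active when $\sup_Q|\nabla^r\phi_{j-1}|\le\eta/2$. Let $g=\lim g_j$.

*Smoothness.* For any signs, the derivatives of $\phi_j$ of order at most $n$ converge uniformly and are bounded by $Ca$.

If $r$ is not an integer, a derivative of order $n$ of layer $j$ varies between $u$ and $u'$ by at most $Cab^{-j(r-n)}\min(1,b^j|u-u'|)$. These bounds sum to at most $Ca|u-u'|^{r-n}$.

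If $r$ is an integer, layer $j$ changes $\nabla^r\phi_{j-1}$ by at most $Ca\beta_j$, and only on active cubes. So $|\nabla^r\phi_j|\le\eta$ by induction, when $a$ is small.

In both cases a small $a$ gives $\|g-g_0\|_r\le\eta$.

*At least half of the cubes are active.* Only integer $r$ needs an argument. We require the signs at each stage to satisfy
$$\langle\nabla^r\phi_{j-1},\nabla^r(\phi_j-\phi_{j-1})\rangle_{L^2}\le0.\tag{1}$$
By symmetry, at least half of the sign vectors do so. If (1) holds at the stages before $j$, then $\|\nabla^r\phi_{j-1}\|_2^2\le Ca^2\sum\beta_i^2\le Ca^2$.

On a cube of side $b^{-j}$, the oscillation of $\nabla^r\phi_{j-1}$ is at most $Ca\sum_{i<j}b^{i-j}\le\eta/4$. Thus $|\nabla^r\phi_{j-1}|\ge\eta/4$ throughout every inactive cube. The inactive cubes therefore have total volume at most $Ca^2/\eta^2\le1/2$.

*Choice of the signs.* Suppose $h_j>0$, and let $N\ge N_j/2$ be the number of active cubes. For each of them, let $\frac12Q$ be the concentric cube of half the side, and put
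$$B_Q=\{(u,v):u\in\tfrac12Q,\ |v-g_{j-1}(u)|<h_j\}.$$
These sets have equal volumes, with total at least $2^{-k}h_j$. The set $B_Q$ lies inside $S_{g_j}$ if $\sigma_Q=1$, and outside it otherwise.

Call $\sigma$ *easy* if some $f\in\mathcal G_j$ misclassifies at most $1/16$ of $\bigcup B_Q$. Draw $\sigma$ uniformly and, independently, one uniform point in each $B_Q$. If $\sigma$ is easy, then by Markov's inequality its witness $f$ errs on at most $N/4$ of the points with probability at least $3/4$.

On the other hand, fix the points. By Hoeffding's inequality, the probability that some pattern of $\mathcal G_j$ makes at most $N/4$ errors is at most $e^{N_j/32-N/8}\le e^{-1}$. Therefore $\Pr(\sigma\text{ is easy})\le4/(3e)<1/2$.

Choose a $\sigma$ that is not easy and, for integer $r$, satisfies (1). Every $f\in\mathcal G_j$ then has error at least $2^{-k-4}h_j$ on $S_{g_j}$. The later layers change the target on a volume of at most $\sum_{i>j}h_i\le2^{-k-5}h_j$. Take $c_0=2^{-k-5}a$. ∎

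**Theorem 5 (length, mean time and error):** Let $\tau(g,\ell,\varepsilon)$ be the infimum of $T(P)$ over arithmetic programs with $|P|\le\ell$ and error at most $\varepsilon$ on $S_g$. Put
$$\Phi(\varepsilon)=\begin{cases}1&r>k,\\ \sqrt{\log(1/\varepsilon)}&r=k,\\ \varepsilon^{1-k/r}&r<k.\end{cases}$$
There is $\ell_0=\ell_0(d,r)$ such that, for all $\ell\ge\ell_0$ and $0<\varepsilon\le1/2$,
$$c\Big(1+\frac{\Phi(\varepsilon)}\ell\Big)\le\sup_{g\in\mathcal H_r}\tau(g,\ell,\varepsilon)\le C\Big(1+\frac{\Phi(\varepsilon)}\ell\Big).$$

**Proof of the upper bound:**

*Tolerances.* Put $\gamma=2^{-\lceil r\rceil-1}$, and give the unit cube the tolerance $w=1$. For a dyadic cube $Q$ with parent $Q'$, set $w(Q)=\gamma w(Q')$ if $E(Q)\le\gamma w(Q')$, and $w(Q)=w(Q')$ otherwise. Since $E(Q)\le E(Q')$, induction gives
$$E(Q)\le w(Q)\le\gamma w(Q')+E(Q)/\gamma.$$
Let $w_j$ be the average tolerance in generation $j$, and let $\alpha_j=2^{jr}w_j$. Then $\alpha_j\le\alpha_{j-1}/2+C2^{jr}e_j$. By Lemma 3, $\alpha_j\le C$, and $\sum\alpha_j^2\le C$ when $r=k$.

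*The code.* We construct polynomials $p_Q$ with $|g-p_Q|\le2w(Q)$ on $Q$, starting from 0 on the unit cube. Let $p^*$ be a best approximation of $g$ on $Q$. Then $|p^*-p_{Q'}|\le3w(Q)/\gamma$ on $Q$. In the coordinates that map $Q$ onto the unit cube, the coefficients of $p^*-p_{Q'}$ are therefore $O(w(Q))$.

Round these coefficients to multiples of $w(Q)/M$, where $M$ is the number of monomials. Call the result $\Delta_Q$. Then $p_Q=p_{Q'}+\Delta_Q$ has the required accuracy.

The pair $(w(Q)/w(Q'),\Delta_Q/w(Q))$ takes boundedly many values, so it fits in a fixed number of bits. Number the root 0, and the children of cube $i$ by $2^ki+1,\dots,2^ki+2^k$. Store the bits in this order in the table of Lemma 2, with $m=\lfloor\ell/\ell_0\rfloor$.

*The program.* On input $(u,v)$, stage $j$ holds the number of the cube $Q\ni u$ of generation $j$, the local coordinates of $u$, the tolerance $w(Q)$ and the value $p_Q(u)$. If $|v-p_Q(u)|>2w(Q)$, the sign of this difference gives the correct output. Otherwise the program moves to the child containing $u$, reads its bits and updates these data. At stage $J$ it outputs 0 if still undecided.

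The program has $O(m)$ lines, hence at most $\ell$ if $\ell_0$ is large. It leaves stage $j$ undecided with probability at most $4w_j$, and the next stage takes time $O(j+1+2^{jk}/m)$. So
$$L(P)\le C2^{-Jr},\qquad T(P)\le C+\frac Cm\sum_{j<J}\alpha_j2^{j(k-r)}.\tag{2}$$
Take $J=\lceil r^{-1}\log_2(C/\varepsilon)\rceil$. For $r\ne k$, the sum is bounded by a geometric one. For $r=k$, it is at most $C\sqrt J$ by Cauchy–Schwarz.

**Proof of the lower bound:** For every program,
$$\Pr(T_P>t)\ge L(P^t)-L(P),\qquad T(P)=\sum_{t\ge0}\Pr(T_P>t).$$
Take $g$ from Lemma 4. Suppose that $P^{t_j}\in\mathcal G_j$ for $j\ge j_1$, where the positive integers $t_j$ at least double at each step. Summing over the disjoint ranges $t_j/2<t\le t_j$ gives
$$T(P)\ge\frac12\sum_{j\ge j_1}t_j\big(c_0\beta_jb^{-jr}-L(P)\big)_+.\tag{3}$$

Use $g_0=1/2$ and $\eta=1/4$, so that $g\in\mathcal H_r$. Let $t_j=\lfloor c_1N_j/\ell\rfloor$, and let $j_1$ be the first index with $N_j\ge C_1\ell\log2\ell$. For $j\ge j_1$, let $\mathcal G_j$ consist of all $P^{t_j}$ with $P$ arithmetic and $|P|\le\ell$. Let the earlier families be empty. For $c_1$ small and $C_1$ large, Lemma 1 shows that these families satisfy the hypothesis of Lemma 4. Also $t_j\ge cN_j/\ell$ for $j\ge j_1$, and $j_1\le C\log2\ell$.

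Since $T(P)\ge1$, we may assume $\Phi(\varepsilon)\ge C_2\ell$ for a large constant $C_2$. This leaves two cases.

If $r<k$, let $J$ be the largest integer with $c_0b^{-Jr}\ge2\varepsilon$. Then $N_J\ge c\varepsilon^{-k/r}\ge c(C_2\ell)^{k/(k-r)}$, so $J\ge j_1$. Take $\beta_J=1$ and the other terms zero. By (3), error at most $\varepsilon$ forces $T(P)\ge t_J\varepsilon/2\ge c\Phi(\varepsilon)/\ell$.

If $r=k$, let $J$ be the largest integer with $c_0J^{-1/2}b^{-Jk}\ge2\varepsilon$. Then $J\ge c\log(1/\varepsilon)\ge cC_2^2\ell^2\ge2j_1$. Take $\beta_j=J^{-1/2}$ for $j\le J$, and zero afterwards. Each index from $j_1$ to $J$ contributes at least $c/(\ell\sqrt J)$ to (3). Hence $T(P)\ge c\sqrt J/\ell$. ∎

The hard target in Theorem 5 depends on $\ell$ and $\varepsilon$. We now fix the target.

**Theorem 6 (which targets force bloat):**

1. If $r>k$, there is one arithmetic program such that, for every $g\in\mathcal H_r$, a suitable value of one of its constants gives $L=0$ and $T\le C$ on $S_g$. The same holds for the convex subsets of $[0,1]^2$.
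2. For every $r>0$, some $g\in\mathcal H_r$ has the following properties. The target $S_g$ has structural bloat. Moreover, programs $P_i$ of bounded length with $L(P_i)\to0$ satisfy $T(P_i)\to\infty$ in each of these cases:
   - $r\le k$, and the number of exponentials per run is uniformly bounded;
   - $r\le k/2$, with no restriction on exponentials.
3. For $r=2$, the set $S_g$ in part 2 can be taken convex. So some convex target has persistent bloat whenever $d\ge3$.

**Proof:**

1. For smooth boundaries, use (2) with $m=1$ and $J=\infty$.

Now let $S\subset[0,1]^2$ be convex. We may assume it is nonempty. For each $j\ge1$, apply Theorem D, round the vertices to a grid of mesh $4^{-j}$, and take their convex hull $R_j$. This polygon is within distance $\delta_j=2\cdot4^{-j}$ of $S$ and is described by $O(j2^j)$ bits.

If $x$ is at distance more than $\delta_j$ from the boundary of $R_j$, then $x\in S$ if and only if $x\in R_j$. This is immediate for $x\notin R_j$, and follows by comparing support functions for $x\in R_j$.

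Concatenate the descriptions in one constant and read it sequentially, in constant time per bit, as in Lemma 2. Membership in $R_j$ and the squared distance to its boundary need $O(1)$ operations per edge and boundedly many variables. Stop at the first $j$ that decides. Stage $j$ is reached with probability $O(4^{-j})$, so $T\le C\sum_jj2^{-j}\le C$.

2. Apply Lemma 4 with $g_0=1/2$, $\eta=1/4$ and $\beta_j=1/(2j)$. Consider all triples $\ell,t,q\le N_j$ for which the second value of $H$ in Lemma 1, at $N=N_j$, is at most $N_j/64$. Let $\mathcal G_j$ be the union of the corresponding families of classifiers $P^t$. It has at most $(N_j+1)^3e^{N_j/64}\le e^{N_j/32}$ patterns for large $j$. Take it empty for the other $j$.

Any fixed $\ell$ and $t$ are eventually included, which proves structural bloat. For fixed $\ell$ and $q$, inequality (3) applies with $t_j=\lfloor c_{\ell,q}N_j\rfloor$ and a large $j_1$. Thus, for some $c'>0$,
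$$\liminf_iT(P_i)\ge c'\sum_{j\ge j_1}b^{j(k-r)}/j,$$
which is infinite for $r\le k$. With unrestricted exponentials, take $q=t_j=\lfloor c_\ell\sqrt{N_j}\rfloor$. This replaces $k$ by $k/2$ in the series.

3. Repeat the construction with $g_0(u)=3/4-|u|^2/(4k)$ and $\eta=1/(4k^2)$. Then $g\in\mathcal H_2$. The gradient of $g-g_0$ has Lipschitz constant at most $\sqrt k\,\eta<1/(2k)$, so $g$ is concave. ∎

We turn to learning, with any $d\ge1$. Let $\varphi(w)=\sqrt{w(1+\log_+(1/w))}$, an increasing function.

**Lemma 7 (generalization from measured time):** For every distribution and every $s\ge3$, the following hold with probability at least $1-s^{-2}$, simultaneously for all arithmetic programs that halt on the sample:
$$L(P)\le\hat L(P)+C\varphi\big(|P|\hat K(P)/s\big),\tag{4}$$
$$\sqrt{T(P^\theta)}\le\sqrt{\hat T(P)}+C\sqrt{|P|\,\theta(\theta+\log s)/s}\qquad(\theta\ge1,\ |P|\le s).\tag{5}$$
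With exponentials, the last terms become $C\hat K(P)s^{-1/4}$ and $C|P|\sqrt{\theta(\theta^2+\log s)/s}$ respectively.

**Proof:** For each $\ell,t\ge1$, consider the events $\{T_P>t\}$ and $\{t'<T_P\le t,\ P(X)\ne Y\}$, where $|P|\le\ell$ and $0\le t'<t$. Apply Theorem B to this family with $\delta=s^{-2}2^{-\ell-t}$. By Lemma 1, for $\ell\le s$ we may take $h=C\ell(t+\log s)/s$.

In particular, $\sqrt{\nu(T_P>t)}\le\sqrt{\nu_s(T_P>t)}+2\sqrt h$. Minkowski's inequality over $0\le t<\theta$ gives (5).

For (4), put
$$\ell=|P|,\qquad W=\ell\hat K,\qquad t_0=\lceil\hat K+\log s\rceil,\qquad V=\ell t_0.$$
We may assume $W\le s$. Since $\log s\le\log(s/W)+2\log\hat K$, we have $V/s\le C\varphi(W/s)^2$. So we may also assume $V\le s$.

Let $J=\lceil\frac12\log_2(s/V)\rceil$, $t_j=2^jt_0$ and $\mu_j=\nu_s(t_{j-1}<T_P\le t_j)$. Then $\sum_jt_j\mu_j\le2\hat T$ and $\nu_s(T_P>t_J)\le2^{-J}$. Split the errors at the times $t_0,\dots,t_J$, and count every longer run as an error. This gives
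$$L-\hat L\le C\Big(\sqrt{V/s}+\sum_{j=1}^J\sqrt{\ell t_j\mu_j/s}+2^JV/s+2^{-J}\Big)\le C\big(\sqrt{V/s}+\sqrt{JW/s}\big).$$
As $J\le1+\log(s/W)$, this proves (4).

With exponentials, $h=C\ell^2(t^2+\log s)/s$. The proof of (5) is unchanged. For (4), split only at $t=\lceil s^{1/4}\rceil$, which gives $L-\hat L\le\hat T/t+C\sqrt h\le C\hat Ks^{-1/4}$. ∎

**Lemma 8 (fitting noise cheaply):** Let $X$ be uniform on $[0,1]^d$, and let $Y$ be independent of $X$, with $\Pr(Y=1)\le1/2$.

1. Let $m\ge\log s$ and $J\ge1$ be integers with $m^2J4^J\le s$. With probability $1-O(s^{-2})$, some arithmetic program has
$$\hat K\le Cm,\qquad\hat L\le\tfrac12-cm\sqrt{J/s}+\sqrt{\log s/s}.$$
2. With probability at least $1/2$, some arithmetic program has $\hat L=0$ and $\hat K\le C\sqrt s$.

**Proof:** Both programs use only the first coordinate.

1. For $1\le j\le J$, cut $I_j=(2^{-j}/J,2^{1-j}/J]$ into $m^22^j$ equal cells. Store the majority label of each cell in the table of Lemma 2, in order of increasing $j$. Outside these intervals, output 0 at once.

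The program has $O(m)$ lines. On $I_j$, locating the cell by bisection and reading its bit take time $O(m2^j)$. By Chernoff's bound, with probability $1-O(s^{-2})$ every $I_j$ has empirical mass at most $2^{1-j}/J$. Then $\hat T\le Cm$.

A cell of $I_j$ has probability $\rho_j=1/(m^2J4^j)\ge1/s$. Let $Z$ be the sum of $2Y_i-1$ over the examples in this cell. Its variance is at least $s\rho_j/2$, and its fourth central moment is at most $C(s\rho_j)^2$. Hölder's inequality gives
$$\mathbb E|Z|\ge\tfrac12\mathbb E|Z-\mathbb EZ|\ge c\sqrt{s\rho_j}.$$
Therefore
$$\mathbb E\hat L\le\frac12-\frac cs\sum_{j=1}^Jm^22^j\sqrt{s\rho_j}=\frac12-cm\sqrt{J/s}.$$
Changing one example changes this training error by at most $1/s$, so McDiarmid's inequality applies.

2. Cut $[0,1]$ into $m=\lceil\sqrt s\rceil$ equal blocks. Bisect each block recursively until every piece holds at most one example. Given that a block holds $N$ examples, the expected size of its tree is at most $C+C\sum_i2^i\min(1,N^24^{-i})=O(N+1)$.

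Encode each tree in preorder, with its leaf labels, in one constant. The program selects the block and scans its code, using a counter to skip unwanted subtrees. It has $O(m)$ lines and makes no training error. Its time is $O(\log s)$ plus a multiple of the size of the tree. Thus $\mathbb E\hat T\le C\log s+C(m/s)\,\mathbb E[N(N+1)]\le C\sqrt s$. Apply Markov's inequality. ∎

**Theorem 9 (consistency and no-bloat without a size limit):** Let $0<\lambda_s\to0$. Let $\hat P_s$ minimize the fitness
$$F(P)=\hat L(P)+\lambda_s\hat K(P)$$
over all arithmetic programs, and let $\tilde P_s=\hat P_s^{\lceil1/\lambda_s\rceil}$. There are constants $A,a>0$, depending only on $d$, such that:

1. $\hat P_s$ is universally consistent if and only if $\lambda_s\sqrt s\to\infty$. In that case, so is $\tilde P_s$.
2. If $\lambda_s\ge A\sqrt{\log s/s}$ and $K^*<\infty$, then almost surely, for large $s$,
$$K(\tilde P_s)\le4K^*,\qquad L(\tilde P_s)\le L^*+4K^*\lambda_s.$$
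If $\lambda_s\sqrt{s/\log s}\to\infty$, then $K(\tilde P_s)\to K^*$ almost surely, for every distribution.
3. If $s^{-1/2}\le\lambda_s\le a\sqrt{\log s/s}$, there is a distribution with a one-line optimal program for which, almost surely, $|\hat P_s|\ge s^{1/5}$ for large $s$.
4. If exponentials are allowed, both in the search and in $K^*$, and $\lambda_ss^{1/4}\to\infty$, then $L(\tilde P_s)\to L^*$ and $K(\tilde P_s)\to K^*$ almost surely, for every distribution.

**Remark:** A minimizer exists because $F$ takes finitely many values below any bound. The theorem holds for any measurable choice among the minimizers.

**Proof:** By Borel–Cantelli, the conclusions of Lemma 7 hold almost surely for large $s$. Write $F$ and $\hat K$ for the values at $\hat P_s$. Lowering the timeout does not increase the empirical cost, and by Markov's inequality it adds at most $\lambda_s\hat K$ to the training error. So (4) gives
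$$L(\hat P_s)+\lambda_s\hat K\le F+C\varphi(\hat K^2/s),\qquad L(\tilde P_s)\le F+C\varphi(\hat K^2/s).\tag{6}$$

*Sufficiency in part 1.* Finite unions of boxes approximate a Bayes classifier, and they are computed without loops. Comparing with a sequence of them gives $\limsup F\le L^*$ almost surely.

Put $z=\hat K/\sqrt s$. We have $\varphi(z^2)\le z+\sqrt{2z}$. If $\lambda_s\sqrt s\to\infty$, it follows that $C\varphi(z^2)\le\lambda_s\hat K/2+o(1)$, uniformly in $z$. The first inequality of (6) now gives $L(\hat P_s)\to L^*$ and $\lambda_s\hat K\to0$. The second gives $L(\tilde P_s)\to L^*$.

*Part 2.* The last term in (6) is at most $\kappa_s\hat K$, where $\kappa_s=C_3\sqrt{\log s/s}$ and $C_3\ge2$. Take $A=2C_3$.

Suppose $K^*<\infty$. Choose deterministic programs $R_s$ with $L(R_s)\le L^*+1/s$ and $K(R_s)\le K^*+1/s$. Cut them at $t=\lceil\sqrt{s/\log s}\rceil$, which adds at most $K(R_s)/t$ to the error. By Hoeffding's inequality and Borel–Cantelli, eventually
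$$\hat L(R_s^t)\le L^*+(K^*+2)\sqrt{\log s/s}\le L^*+\kappa_sK^*,$$
where we used $K^*\ge2$. The running time of $R_s^t$ is at most $t$ and has variance at most $tK(R_s)$. Bernstein's inequality therefore gives $\hat K(R_s^t)\le K^*+o(1)$ almost surely. By minimality and (6),
$$L^*+(\lambda_s-\kappa_s)\hat K\le F\le L^*+(\lambda_s+\kappa_s)K^*+o(\lambda_s).$$

Since $\kappa_s\le\lambda_s/2$, we get $\hat K\le3K^*+o(1)$, and then $L(\tilde P_s)\le L^*+(3K^*+o(1))\lambda_s$ from (6). The length is bounded and $1/\lambda_s=o(\sqrt s)$, so (5) gives $K(\tilde P_s)\le\hat K+o(1)$. This proves the two bounds.

If $\kappa_s/\lambda_s\to0$, the same inequalities give $\limsup K(\tilde P_s)\le K^*$. Consistency gives $\liminf K(\tilde P_s)\ge K^*$, also when $K^*=\infty$.

*Part 4.* By Lemma 7, the inequalities (6) hold with last term $\kappa_s\hat K$, where now $\kappa_s=Cs^{-1/4}$. The remainder in (5) still tends to 0 for bounded length and $\theta=\lceil1/\lambda_s\rceil$. The two preceding arguments apply unchanged.

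*Part 3.* Let $X$ be uniform and let $Y$ be an independent fair coin. Apply Lemma 8(1) with $m=\lceil s^{1/4}\rceil$ and $J=\lfloor\frac18\log_2s\rfloor$. If $a$ is small, then almost surely, for large $s$,
$$F\le\tfrac12-cs^{1/4}\sqrt{\log s/s}.$$
On the other hand, with $\ell=|\hat P_s|$, inequality (4) gives
$$F\ge\tfrac12-C\sqrt{\ell\hat K\log s/s}+\lambda_s\hat K\ge\tfrac12-\frac{C\ell\log s}{s\lambda_s}.$$
Hence $\ell\ge cs^{1/4}/\sqrt{\log s}$, which eventually exceeds $s^{1/5}$.

*Necessity in part 1.* Suppose $\lambda_s\le\Lambda/\sqrt s$ along a subsequence, and restrict attention to it. With the constants of Lemma 8(1), where we may take $c\le1$, fix $J$ such that $c\sqrt J\ge2C\Lambda$. Put
$$m=\big\lfloor\sqrt{s/(J4^J)}\big\rfloor,\qquad\gamma=c2^{-J}/6.$$
Let $X$ be uniform, and let $Y$ be independent of $X$ with $\Pr(Y=1)=1/2-\gamma$.

Lemma 8(1) gives $F\le1/2-3\gamma+o(1)$, whereas the constant 0 has training error $1/2-\gamma+o(1)$. So eventually $\hat P_s$ outputs 1 on at least $\gamma s$ examples. Comparing with the program of Lemma 8(2) gives $\hat K\le C\sqrt s$ with probability at least $1/2$.

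On these events, take $t=\lceil2C\sqrt s/\gamma\rceil$. The set $G=\{x:\hat P_s^t(x)=1\}$ contains at least $\gamma s/2$ examples. By Lemma 1, it belongs to a deterministic family with $\log\Pi(s^2)\le C_\gamma s$.

Fix an integer $M$. Let $\mathcal E$ be the event that some set of this family has probability at most $1/(2M)$ and contains at least $\gamma s/2$ examples. Draw $Ms$ further inputs. On $\mathcal E$, Markov's inequality shows that such a set contains at most $s$ of them with conditional probability at least $1/2$. It then contains at most $2s$ points of the pooled sample.

Given the pooled sample, the original examples form a uniform subset of size $s$. A fixed set of at most $2s$ points contains at least $\gamma s/2$ of them with probability at most $4^sM^{-\gamma s/2}$. For $s>M$, a union bound gives
$$\Pr(\mathcal E)\le2e^{C_\gamma s}4^sM^{-\gamma s/2},$$
which tends to 0 if $M$ is large.

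So with probability at least $1/2-o(1)$, the set $G$ has probability above $1/(2M)$. Then $L(\hat P_s)\ge L^*+\gamma/M$, and consistency fails. ∎

**Corollary 10:** Let $X$ have a density at most $B$ on $[0,1]^d$, $d\ge2$. Suppose that some Bayes classifier is the indicator of $S_g$ with $g\in\mathcal H_r$ and $r>d-1$, or of a convex set with $d=2$. The noise is arbitrary. Search over arithmetic programs with $\lambda_s=A\sqrt{\log s/s}$. Then almost surely, for large $s$,
$$|\tilde P_s|+T(\tilde P_s)\le CB,\qquad L(\tilde P_s)-L^*\le CB\sqrt{\log s/s}.$$

**Proof:** Theorem 6(1) gives $K^*\le CB$. Apply Theorem 9(2). ∎

## 6. CONCLUSION

Once running time is averaged over the inputs, structural bloat splits into two phenomena. For arithmetic programs and uniform inputs, a boundary of smoothness above $d-1$ needs long computations so rarely that a fixed program decides it in bounded mean time. At or below that smoothness, some targets force the length or the mean time to diverge. The critical cases, $r=d-1$ and convex sets in dimension three, are also the borderline cases of the uniform central limit theorem [8].

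The learner need not know which case it faces. A penalty on length and measured time, of weight tending to 0 more slowly than $\sqrt{\log s/s}$, reaches the Bayes error at the least possible limiting cost once the selected program is given a timeout.

Two questions remain open. With unrestricted exponentials, we do not know whether bounded cost is always possible for $(d-1)/2<r\le d-1$. The gap comes from the quadratic dependence on time in Theorem A. It would also be useful to know how the thresholds move when the precision of the constants is charged.
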